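# Chernoff Information for Binary Classification of High-Order Random Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pham, Boyer and Nielsen computed the Chernoff exponent for detecting a Gaussian tensor of fixed order $Q$ in white noise. The tensor follows a Canonical Polyadic Decomposition (CPD) or a Tucker Decomposition (TKD) whose Gaussian factors are known to the classifier. Their approximation of the optimal Chernoff parameter $s^\star$ can leave $[0,1]$ when $Q$ is comparable to the logarithm of the Signal to Noise Ratio (SNR). We determine what happens as $Q\to\infty$, with equal fixed mode sizes and an SNR that scales exponentially in $Q$. For the TKD, $s^\star$ tends to $1-\theta^{1/(1-\theta)}$, where $\theta\in[0,2]$ solves a scalar convex problem. For the CPD with exponential rank there are four phases. Off their boundaries we find the limit of $s^\star$ and, where detection is possible, the logarithm of the Bayes error up to a factor $1+o(1)$. When the rank is proportional to the number of entries, the limit of $s^\star$ is the same at every fixed SNR, and it is not $1/2$. For a range of larger ranks, $s^\star$ is not monotone in the SNR, although we prove that it is monotone for the fixed-order exponents. The CPD analysis rests on a non-asymptotic estimate whose relative error is uniform in the rank and the SNR.

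**Keywords:** Bayes error probability; Chernoff information; high-order random tensor; Khatri–Rao product; Mellin transform; phase transition

## 1. Introduction

### 1.1. State-of-the-Art and Problem Statement

The Chernoff bound [3] on the Bayes error depends on a parameter $s\in(0,1)$. The best value $s^\star$ rarely has a closed form, even for Gaussian hypotheses [4]. Pham, Boyer and Nielsen [1], continuing [2], studied it for random tensors of fixed order $Q$ with large modes. They found that $s^\star\approx1/2$ at low SNR, so that the Bhattacharyya bound is then the best choice, and that $s^\star$ approaches $1$ at high SNR. For a TKD with nearly square factors, their approximation is

$$s^\star\approx1-\frac1{\log\mathrm{SNR}-Q}.\tag{1}$$

They observe in [1, Remark 5] that (1) is not in $[0,1]$ when $\log\mathrm{SNR}<Q+1$. Each additional mode moves this limit up by about $4.3$ dB, so the region left undescribed widens with the order.

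We therefore ask: *what are the optimal Chernoff parameter and the Bayes error when the order itself is large?* The answer involves the curve

$$s_\theta=1-\theta^{1/(1-\theta)},\qquad0\le\theta\le2,\tag{2}$$

which decreases through $s_0=1$, $s_{1/2}=3/4$, $s_1=1-1/e$ and $s_2=1/2$. The two regimes of [1] are its endpoints.

The CPD covariance is a sum of projections on random tensor products. Its limiting spectrum was obtained for fixed order in [7], and for an order small compared with the mode size in [8]. Limiting moments were found in [9] for an order proportional to the mode size, and in [10,11] for faster growth, with the mode size still diverging. Xie [12] obtained a free compound Poisson limit, with log-normal column lengths, for a symmetric model.

A limiting spectral law cannot answer our question. With fixed modes and a rank proportional to the number $N$ of entries, the empirical spectrum collapses to zero. The information is carried by an exponentially small fraction of the eigenvalues, so an error of size $o(N)$ is too large. Result 1 gives a *relative* error bound for all orders, ranks and SNRs. From it we derive the CPD phase diagram (Results 2–4). Results 5 and 6 treat the TKD and correct (1).

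Several tools are classical. We use exponential tilting with a local limit estimate, as in Bahadur and Ranga Rao [13], together with the converse argument of [16], the Efron–Stein inequality [17] and total positivity [18]. The separation of column lengths from directions also underlies [12]. The lengths here behave like the weights of the random energy model [14,15].

### 1.2. Paper Organisation

Section 2 describes the models, and Section 3 gives three lemmas on the Chernoff bound. Section 4 states the main results. Section 5 evaluates them on examples and Section 6 concludes. The longer proofs are in the appendices.

## 2. Tensor Models and Random Matrix Theory

### 2.1. CPD and TKD

Consider tensors of size $N_1\times\dots\times N_Q$, with all $N_q\ge2$, and put $N=N_1\cdots N_Q$. The vectorized signal is $\mathbf\Phi\mathbf s$, where $\mathbf s$ has i.i.d. $\mathcal N(0,\sigma_s^2)$ entries and

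$$\mathbf\Phi=\mathbf\Phi^{(Q)}\odot\dots\odot\mathbf\Phi^{(1)}\quad\text{(CPD)},\qquad\mathbf\Phi=\mathbf\Phi^{(Q)}\otimes\dots\otimes\mathbf\Phi^{(1)}\quad\text{(TKD)}.$$

Here $\otimes$ is the Kronecker product and $\odot$ its columnwise version, the Khatri–Rao product. The factor $\mathbf\Phi^{(q)}$ has size $N_q\times R$ for the CPD and $N_q\times M_q$ for the TKD. The factors are independent, with i.i.d. $\mathcal N(0,1/N_q)$ entries.

Limits of random quantities are in probability over the factors, and $X\simeq Y$ means $X/Y\to1$. We write $\xi$ for a standard normal variable, $\psi$ for the digamma function, and

$$\ell(x)=\frac x{1+x}.$$

We often use $\ell(x)^j\le x^z$ for $0\le z\le j$, and $\ell(gx)\ge g\,\ell(x)$ for $0\le g\le1$.

### 2.2. The Weighted Marchenko–Pastur Distribution

Let $w_1,\dots,w_R>0$. By [5,6], there is a compactly supported probability measure $\nu_w$ on $[0,\infty)$ such that, for every $v>0$, the number $g=g(v)=\int(1+v\lambda)^{-1}\nu_w(d\lambda)$ is the unique solution in $(0,1)$ of

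$$N(1-g)=\sum_{r=1}^R\ell(gvw_r).\tag{3}$$

This is the Marchenko–Pastur equation at the point $-1/v$. We use only the existence of $\nu_w$.

### 2.3. Product Spectra

Let $\nu_1,\nu_2,\dots$ be probability measures on $(0,\infty)$ of one of three kinds.

- **(a)** Each $\nu_q$ is the law of $\chi^2_n/n$, with $n\ge2$.
- **(b)** Each $\nu_q$ is the Marchenko–Pastur law of ratio $c\in(0,1]$. Its density is $\sqrt{(\lambda-\lambda^-)(\lambda^+-\lambda)}/(2\pi c\lambda)$ on $[\lambda^-,\lambda^+]$, where $\lambda^\pm=(1\pm\sqrt c)^2$.
- **(c)** Each $\nu_q$ is the empirical eigenvalue law of $\mathbf\Phi^{(q)T}\mathbf\Phi^{(q)}$, for factors of fixed size $n\times m$ with $2\le m\le n$. These measures are random and i.i.d.

Define

$$\zeta_q(z)=\int\lambda^z\nu_q(d\lambda),\qquad\Lambda(z)=\mathbb E\log\zeta_1(z),\qquad\theta(a)=\arg\min_{0\le z\le2}\{\Lambda(z)-az\}.\tag{4}$$

The function $\Lambda$ is smooth on $[0,2]$, with $\Lambda''>0$. Thus $\theta(a)=0$ for $a\le\Lambda'(0)$ and $\theta(a)=2$ for $a\ge\Lambda'(2)$. In between, $\Lambda'(\theta(a))=a$.

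## 3. Classification in an Information Geometry Framework

### 3.1. The Chernoff Upper Bound

Let $\rho=\mathrm{SNR}=\sigma_s^2/\sigma^2$. The classifier knows $\mathbf\Phi$ and tests the equiprobable hypotheses

$$\mathcal H_0:\ p_0=\mathcal N(\mathbf0,\sigma^2\mathbf I),\qquad\mathcal H_1:\ p_1=\mathcal N\big(\mathbf0,\sigma^2(\mathbf I+\rho\mathbf\Phi\mathbf\Phi^T)\big).$$

The Bayes error is $P_e=\frac12\int\min(p_0,p_1)$. As in [1, Equation (8)], the $s$-divergence is

$$\tilde\mu_N(s)=-\log\int p_1^sp_0^{1-s}=\operatorname{Tr}f_s(\rho\mathbf\Phi\mathbf\Phi^T),\qquad f_s(x)=\frac{\log(1+tx)-t\log(1+x)}2.$$

Here and below, $t=1-s$. The divergence is strictly concave in $s$. Its maximizer is $s^\star$, and its maximum is the Chernoff information $C_N$. Concavity gives $\tilde\mu_N(1/2)\le C_N\le2\tilde\mu_N(1/2)$.

The function $f_s$ vanishes at $t=0$ and $t=1$, and $\partial_t^2f_s(x)=-\ell(tx)^2/(2t^2)$. Hence

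$$f_s(x)=\frac12\int_0^1K(t,v)\frac{\ell(vx)^2}{v^2}\,dv,\qquad K(t,v)=\min(t,v)\big(1-\max(t,v)\big).\tag{5}$$

Since $K(t,v)\le v$ and $\int_0^1K(t,v)\,dv=st/2$,

$$f_s(x)\le\frac{x^z}{2z}\quad(0<z\le2),\qquad f_{1/2}(x)\ge\frac{\ell(x)^2}{16}.\tag{6}$$

In our regimes $C_N$ need not be proportional to $N$. It nevertheless determines the Bayes error.

**Lemma 1.** *For every nonzero $\mathbf\Phi$ and every $\rho>0$,*

$$\log2\le-\log P_e-C_N\le16\sqrt{C_N}+6.$$

*Moreover, $P_e\to1/2$ whenever $C_N\to0$.*

**Proof.** See Appendix A. □

**Lemma 2.** *If $\log\lambda$ has a log-concave density, then the maximizer of $s\mapsto\mathbb Ef_s(\rho\lambda)$ lies in $(1/2,1)$ and is nondecreasing in $\rho$.*

**Proof.** See Appendix B. □

### 3.2. Limiting Shapes of the s-Divergence

Put

$$H_z(s)=\frac{t^z-t}{1-z},\qquad\gamma(z)=\frac{\Gamma(z)\Gamma(2-z)}{2z}.$$

In particular $H_0(s)=s$, $H_1(s)=-t\log t$ and $H_2(s)=s(1-s)$.

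**Definition 1.** *A sequence of positive concave functions $D$ on $(0,1)$ has index $\theta\in[0,2]$ if $D(s)/D(1/2)\to H_\theta(s)/H_\theta(1/2)$ for every $s\in(0,1)$.*

For $\theta>0$, the function $H_\theta$ is strictly concave with maximizer $s_\theta$, while $H_0$ is increasing. By concavity, if $\tilde\mu_N$ has index $\theta$, then

$$s^\star\to s_\theta,\qquad\frac{C_N}{\tilde\mu_N(1/2)}\to\frac{\theta^{\theta/(1-\theta)}}{H_\theta(1/2)},\tag{7}$$

with the values at $\theta=0,1$ defined by continuity. The second limit measures the loss incurred by the Bhattacharyya bound.

The high-order regime is

$$Q\to\infty,\qquad\log\rho=-aQ+O(\sqrt Q),\qquad a\in\mathbb R\text{ fixed}.\tag{8}$$

A fixed SNR corresponds to $a=0$.

**Lemma 3.** *In each of the cases (a)–(c), assume (8), put $\theta=\theta(a)$, and let*

$$D_Q(s)=\int f_s(\rho\lambda_1\cdots\lambda_Q)\,\nu_1(d\lambda_1)\cdots\nu_Q(d\lambda_Q).$$

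*Then $D_Q$ has index $\theta$, and $Q^{-1}\log D_Q(1/2)\to\Lambda(\theta)-a\theta$. If $0<\theta<2$, then for $s\in(0,1)$,*

$$D_Q(s)\simeq\gamma(\theta)H_\theta(s)\,\frac{\rho^\theta\prod_q\zeta_q(\theta)}{\sqrt{2\pi Q\Lambda''(\theta)}}\,e^{-Z_Q^2/2},\qquad Z_Q=\frac{\log\rho+\sum_q(\log\zeta_q)'(\theta)}{\sqrt{Q\Lambda''(\theta)}}.\tag{9}$$

**Proof.** See Appendix C. □

## 4. Classification of High-Order Tensors

### 4.1. The CPD Case

Let $\boldsymbol\phi_r$ be the $r$-th column of $\mathbf\Phi$. Then

$$\rho\mathbf\Phi\mathbf\Phi^T=\sum_{r=1}^Rw_r\mathbf u_r\mathbf u_r^T,\qquad w_r=\rho\|\boldsymbol\phi_r\|^2.$$

The $\mathbf u_r$ are i.i.d. Kronecker products of independent uniform unit vectors, and they are independent of the weights. Define

$$\mu^\circ(s)=N\int f_s\,d\nu_w,\qquad\kappa=\prod_{q=1}^Q\frac3{N_q+2}.$$

Since every $N_q\ge2$, we have $N^{-1}\le\kappa\le N^{-2/5}$.

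#### 4.1.1. An Estimate for Any Order, Rank and SNR

**Result 1.** *For all $Q\ge1$, $N_q\ge2$, $R\ge1$ and $\rho>0$,*

$$\mathbb E\Big[\sup_{0\le s\le1}|\tilde\mu_N(s)-\mu^\circ(s)|\ \Big|\ w_1,\dots,w_R\Big]\le48\,\kappa^{1/3}\mu^\circ(1/2).$$

**Proof.** See Appendix D. □

#### 4.1.2. The Phase Diagram

For the rest of Section 4.1, let $N_q=n\ge2$ be fixed. The weights then follow case (a), with

$$\Lambda(z)=\log\frac{\Gamma(n/2+z)}{\Gamma(n/2)}-z\log\frac n2.$$

Assume (8) and $\log R=bQ+o(Q)$, with $b>0$. Set

$$E(z)=b-az+\Lambda(z),\qquad k_1=\min_{[0,1]}E,\qquad k_2=\min_{[0,2]}E.$$

**Result 2.** *Under these assumptions, the following hold for every $s\in(0,1)$.*

**(I) Undetectable phase.** *If $\max(k_2,2k_1-\log n)<0$, then $C_N\to0$, $P_e\to1/2$ and $s^\star\to1/2$.*

**(II) Resolved phase.** *If $k_2>\max(0,2k_1-\log n)$, then, with $D_Q$ as in case (a),*

$$\tilde\mu_N(s)\simeq R\,D_Q(s),\qquad Q^{-1}\log C_N\to k_2,\qquad s^\star\to s_{\theta(a)}.$$

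**(III) Diffuse phase.** *If $\max(0,k_2)<2k_1-\log n<\log n$, then*

$$\tilde\mu_N(s)\simeq s(1-s)\frac{R^2\rho^2}{4N},\qquad s^\star\to\frac12.$$

**(IV) Saturated phase.** *If $k_1>\log n$, then*

$$\tilde\mu_N(s)\simeq\frac{sd}2NQ,\qquad s^\star\to1,\qquad\text{where }d=\min_{0<z\le1}\frac{E(z)-\log n}z.$$

*In phases II, III and IV, $-\log P_e\simeq C_N$, and (7) holds with index $\theta(a)$, $2$ and $0$, respectively.*

**Proof.** See Appendix E. □

In phase II, the rank-one terms contribute as though they were orthogonal, even when $R\gg N$. In phase III, many weak terms act together as a small increase in the noise level.

The next two proofs use the standard inequality $\psi(x+1)<\log x+1/(2x)$, which gives

$$\Lambda'(1)<\frac1n,\qquad\Lambda'(2)-\Lambda(2)<\frac1{n+2}.\tag{10}$$

#### 4.1.3. Fixed SNR Scenario

**Result 3.** *Fix $n\ge2$ and $\rho>0$, and let $Q\to\infty$ with $R/N\to c\in(0,\infty)$. Let $\theta\in(0,1)$ solve $\psi(n/2+\theta)=\log(n/2)$. Then $s^\star\to s_\theta$, which depends on neither $\rho$ nor $c$, and*

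$$-\log P_e\simeq\gamma(\theta)\,\theta^{\theta/(1-\theta)}\,\frac{c\,\rho^\theta\,Ne^{Q\Lambda(\theta)}}{\sqrt{2\pi Q\,\psi'(n/2+\theta)}}.\tag{11}$$

**Proof.** Here $a=0$ and $b=\log n$. Since $\Lambda(0)=\Lambda(1)=0$, the minimizer $\theta$ of $\Lambda$ lies in $(0,1)$, and $\Lambda(\theta)<0$. Convexity and (10) give $\Lambda(\theta)>-1/n>-\log n$. Hence $0<k_1=k_2<\log n$, which is phase II. Apply (7) and (9), noting that $Z_Q\to0$. □

**Remark 1.** The error exponent per entry is zero in this regime, although $P_e\to0$. The information grows as a fractional power of the SNR. The Bhattacharyya bound loses a constant factor in the exponent at every fixed SNR, however small. As $n\to\infty$, we have $\theta\to1/2$ and $s_\theta\to3/4$.

#### 4.1.4. Return to the Bhattacharyya Bound

**Result 4.** *Suppose that $\log n+\Lambda'(1)<b<\log(n+2)$. This interval is nonempty for every $n\ge2$. There are $a_0<a_1<a_2$ such that the model is in phase I for $a>a_2$, phase II for $a_1<a<a_2$, phase III for $a_0<a<a_1$, and phase IV for $a<a_0$. Moreover, $1<\theta(a_1)<2$.*

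*Thus, as the SNR increases, the limit of $s^\star$ rises from $1/2$ towards $s_{\theta(a_1)}>1/2$, falls back to $1/2$, and then jumps to $1$.*

**Proof.** Strict convexity gives $\Lambda'(1)<\Lambda(2)=\log(1+2/n)$, so the interval is nonempty. Put $a_0=b-\log n>\Lambda'(1)$. The function $k_1$ is nonincreasing in $a$, and it equals $b-a$ for $a\ge\Lambda'(1)$. So phase IV holds exactly when $a<a_0$.

For $a\ge a_0$, let $\Delta(a)=k_2-2k_1+\log n$. Its derivative is $2-\theta(a)$. We have $\Delta(a_0)=k_2-k_1<0$, while $\Delta=\log(n+2)-b>0$ for $a\ge\Lambda'(2)$. Hence $\Delta$ has a unique zero $a_1\in(a_0,\Lambda'(2))$.

Let $\theta=\theta(a_1)\in(1,2)$. The equation $\Delta(a_1)=0$ reads $b=\log n+(2-\theta)\Lambda'(\theta)+\Lambda(\theta)$. At $a_1$, therefore,

$$k_2=2k_1-\log n=\log n+2\big[\Lambda(\theta)+(1-\theta)\Lambda'(\theta)\big].$$

The bracket decreases on $[1,2]$, so it exceeds $-1/4$ by (10). Thus $k_2>\log2-1/2>0$ at $a_1$. Beyond $a_1$, the function $k_2$ decreases strictly to $-\infty$. Take $a_2$ to be its zero and apply Result 2. □

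**Remark 2.** This behaviour cannot occur for the fixed-order CPD exponent of [1, Result 1]. That exponent integrates $f_s(\rho\lambda)$ against a Marchenko–Pastur density. In the variable $y=\log\lambda$, this density is proportional to $\sqrt{(e^y-\lambda^-)(\lambda^+-e^y)}$, which is log-concave. By Lemma 2, its optimal parameter is nondecreasing in the SNR.

### 4.2. The TKD Case

#### 4.2.1. Fixed Mode Sizes

**Result 5.** *Let $N_q=n$ and $M_q=m$ be fixed, with $2\le m\le n$. Assume (8), and take $\Lambda$ and $\theta=\theta(a)$ from case (c). Then*

$$s^\star\to1-\theta^{1/(1-\theta)},\qquad Q^{-1}\log C_N\to\log m+\Lambda(\theta)-a\theta.$$

*Put $a_c=\frac12\mathbb E\log\operatorname{Tr}[(\mathbf\Phi^{(1)T}\mathbf\Phi^{(1)})^2]$. If $a<a_c$, then $-\log P_e\simeq C_N\to\infty$. If $a>a_c$, then $P_e\to1/2$.*

**Proof.** The eigenvalues of a Kronecker product are the products of the eigenvalues of its factors. Hence $\tilde\mu_N=m^QD_Q$, and Lemma 3 gives both limits.

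The second limit is nonincreasing in $a$, and it equals $2(a_c-a)$ for $a\ge\Lambda'(2)$. At $a=\Lambda'(2)$ it is the expected entropy of the probability vector proportional to the squared eigenvalues of $\mathbf\Phi^{(1)T}\mathbf\Phi^{(1)}$, so it is positive. It therefore has the sign of $a_c-a$. Lemma 1 completes the proof. □

#### 4.2.2. Large Mode Sizes

When the modes grow first, with $M_q/N_q\to c<1$, the exponent of [1, Result 5] is $c^QD_Q(s)$ in case (b). We allow $c=1$ in this expression and denote its maximizer by $s_Q^\star(\rho)$. As in [1],

$$\Lambda'(0)=-1-\frac{1-c}c\log(1-c).$$

**Result 6.** *Fix $c\in(0,1]$.*

*(i) For every $Q$, $s_Q^\star(\rho)$ is nondecreasing in $\rho$.*

*(ii) As $Q\to\infty$,*

$$\sup_{\rho>0}\big|s_Q^\star(\rho)-s_{\theta(-Q^{-1}\log\rho)}\big|\to0.$$

*(iii) If $Q\to\infty$ and $x=(\log\rho+Q\Lambda'(0))/\sqrt{Q\Lambda''(0)}$ stays bounded below, then*

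$$1-s_Q^\star(\rho)\simeq\frac1{\sqrt{Q\Lambda''(0)}\ \mathbb E[\,x+\xi\mid x+\xi>0\,]}.\tag{12}$$

**Proof.** See Appendix F. □

**Remark 3.** When $x\to\infty$, (12) reduces to [1, Equation (17)], and to (1) for $c=1$. For bounded $x$, the mean of the log-eigenvalues must be replaced by their mean above the noise level.

For $c=1$ we have $\zeta_1(z)=\Gamma(2z+1)/(\Gamma(z+1)\Gamma(z+2))$. This gives $\Lambda''(0)=1+\pi^2/3$ and $\Lambda'(2)=5/6$. The curve (2) is thus traversed between $\rho=e^{-5Q/6}$ and $\rho=e^Q$. At the pole $\rho=e^Q$ of (1),

$$1-s_Q^\star\simeq\sqrt{\frac\pi{2(1+\pi^2/3)Q}}.$$

## 5. Numerical Illustrations

The values below are evaluations of the limiting formulas, not simulations. We take a CPD with $n=2$, so that $\Lambda(z)=\log\Gamma(1+z)$.

For $R=N$, each row of the table lies in phase II. The middle row covers every fixed SNR. Its value of $1+\theta$ is the point where the Gamma function attains its minimum on $(0,\infty)$.

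| $a$ | $\theta(a)$ | $\lim s^\star$ | $\lim Q^{-1}\log C_N$ | $\lim C_N/\tilde\mu_N(1/2)$ |
|---|---|---|---|---|
| $0.423$ | $1$ | $0.632$ | $0.270$ | $1.06$ |
| $0$ | $0.462$ | $0.762$ | $0.572$ | $1.23$ |
| $-0.227$ | $0.25$ | $0.843$ | $0.652$ | $1.39$ |

To illustrate Result 4, take $b=\log2+\frac12\psi(5/2)+\log\Gamma(5/2)\approx1.329$. Then $a_2\approx1.011$, $a_1\approx0.703$, $a_0\approx0.636$ and $\theta(a_1)=3/2$. The limit of $s^\star$ climbs from $1/2$ to $5/9$, returns to $1/2$, and then jumps to $1$.

## 6. Conclusions

For the high-order TKD and the resolved phase of the CPD, the $s$-divergence has the limiting shape $H_\theta$, and the optimal parameter is $1-\theta^{1/(1-\theta)}$. For the CPD, competition between strong individual terms and the accumulated weak terms can make this parameter non-monotone in the SNR. Result 1 remains valid on the phase boundaries and for unequal mode sizes, but we have not worked out the limits in those cases.

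## Appendix A. Proof of Lemma 1

The first inequality is the Chernoff bound. For the second, take $s=s^\star$ and $L=\log(p_1/p_0)$, and let $\mathbb P_*$ be the Gaussian law with density $e^{C_N}p_1^sp_0^t$. Then

$$P_e\ge\tfrac12e^{-C_N}\,\mathbb E_*\big[e^{tL}\mathbb 1_{L\le0}\big].$$

Put $J(v)=-\tilde\mu_N''(1-v)$, which is nonincreasing in $v$. Since $\tilde\mu_N'(s)=0$, under $\mathbb P_*$ the variable $L$ is centered, with variance $J=J(t)$. It is a linear combination of independent centered $\chi_1^2$ variables, so $\mathbb E_*L^4\le15J^2$.

Hölder's inequality gives $\mathbb E_*|L|\ge\sqrt{J/15}$. Cauchy–Schwarz, applied to the negative part of $L$, gives $\mathbb P_*(L\le0)\ge1/60$. By Chebyshev's inequality,

$$\mathbb P_*(-11\sqrt J\le L\le0)\ge\tfrac1{60}-\tfrac1{121}\ge\tfrac1{120}.$$

Taylor's formula gives $C_N=\int_0^tvJ(v)\,dv\ge t^2J/2$. Therefore $-\log P_e\le C_N+11\sqrt{2C_N}+\log240$, which implies the bound.

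Finally, the total variation distance is at most $(1-e^{-2\tilde\mu_N(1/2)})^{1/2}$. This proves the last assertion. □

## Appendix B. Proof of Lemma 2

The derivative $\partial_tf_s(x)$ has the sign of $\tau(x)-t$, where $\tau(x)=1/\log(1+x)-1/x$. The inequality $\log(1+x)<x/\sqrt{1+x}$ shows that $\tau$ decreases strictly from $1/2$ to $0$. So the optimal $t$ lies in $(0,1/2)$.

Fix this $t$ for a given $\rho$. The function $h(y)=\partial_tf_s(e^y)$ changes sign once, from positive to negative, at some point $y_0$. Let $p$ and $\hat p$ be the densities of $\log(\rho\lambda)$ and $\log(\hat\rho\lambda)$, where $\hat\rho>\rho$.

Since $\int hp=0$, the point $y_0$ is interior to the support of $p$, and $p(y_0)>0$. By log-concavity, $\hat p(y)p(y_0)-p(y)\hat p(y_0)$ is nonpositive for $y<y_0$ and nonnegative for $y>y_0$. Multiplying by $h$ and integrating gives $\int h\hat p\le0$. Hence the optimal $t$ at $\hat\rho$ is no larger. □

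## Appendix C. Proof of Lemma 3

Given the measures $\nu_q$, let $\mathbb P_\theta$ make the $\lambda_q$ independent with laws $\lambda^\theta\nu_q(d\lambda)/\zeta_q(\theta)$. Put $Y=\log(\rho\lambda_1\cdots\lambda_Q)$ and $\Pi=\rho^\theta\prod_q\zeta_q(\theta)$. Then

$$D_Q(s)=\Pi\ \mathbb E_\theta\big[f_s(e^Y)e^{-\theta Y}\big],\qquad Q^{-1}\log\Pi\to\Lambda(\theta)-a\theta.$$

The conditional moments of $\log\lambda_q$ are i.i.d. in $q$ and have moments of all orders. In case (c), this follows because the eigenvalues lie between $\det/\operatorname{Tr}^{m-1}$ and $\operatorname{Tr}$, and the determinant and trace are scaled products of chi-squared variables.

Write $Y=\omega(Z_Q+\xi_Q)$, with $\omega=\sqrt{Q\Lambda''(\theta)}$ and $Z_Q$ as in (9). By the strong law and Lyapunov's theorem, $\xi_Q$ converges in law to $\xi$ under $\mathbb P_\theta$, for almost every sequence $(\nu_q)$. Also,

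$$Z_Q=Q(\Lambda'(\theta)-a)/\omega+O_P(1).\tag{A1}$$

*Case $0<\theta<2$.* For $0<\operatorname{Re}z<1$, integration by parts gives $\int_0^\infty\log(1+x)x^{-z-1}dx=\Gamma(z)\Gamma(1-z)/z$. Hence

$$\hat f_s(z):=\int_0^\infty f_s(x)x^{-z-1}dx=\gamma(z)H_z(s).$$

By (6) and analytic continuation, this holds for $0<\operatorname{Re}z<2$. The right side decays exponentially on vertical lines. Fourier inversion gives

$$\frac{\omega D_Q(s)}\Pi=\frac1{2\pi}\int_{\mathbb R}\hat f_s(\theta+iu/\omega)\,e^{iuZ_Q}\,\mathbb E_\theta e^{iu\xi_Q}\,du.\tag{A2}$$

To control the tails, let $r(y)=\mathbb E|\zeta_1(\theta+iy)/\zeta_1(\theta)|^2$. This is the characteristic function of $\log(\lambda_1/\lambda_1')$, for two conditionally independent tilted copies. That variable has finite positive variance and a nonzero absolutely continuous component. In case (c), the latter holds because $m\ge2$ and Wishart eigenvalues have a joint density.

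It follows that $r(y)\le e^{-2\eta\min(y^2,1)}$ for some $\eta>0$. Independence and Cauchy–Schwarz give

$$\mathbb E\big|\mathbb E_\theta e^{iu\xi_Q}\big|\le e^{-\eta u^2/\Lambda''(\theta)}+e^{-\eta Q}.$$

Thus the part $|u|>B$ of (A2) has expected modulus at most a constant times $\int_{|u|>B}e^{-\eta u^2/\Lambda''(\theta)}du+\omega e^{-\eta Q}$. On $|u|\le B$, dominated convergence lets us replace the integrand by $\hat f_s(\theta)e^{iuZ_Q-u^2/2}$.

Letting $B\to\infty$ shows that (A2) equals $\hat f_s(\theta)e^{-Z_Q^2/2}/\sqrt{2\pi}+o_P(1)$. By (A1), $Z_Q$ is tight, and (9) follows.

*Case $\theta=2$.* The function $f_s(e^y)e^{-2y}$ is bounded. It tends to $st/4$ at $-\infty$ and to $0$ at $+\infty$. The distribution function of $\xi_Q$ converges uniformly, so

$$D_Q(s)/\Pi=\tfrac14H_2(s)\,\mathbb P_\xi(\xi<-Z_Q)+o_P(1).$$

By (A1), $Z_Q$ is bounded above in probability. The error is therefore negligible relative to the main term.

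*Case $\theta=0$.* The function $f_s(e^y)-sy_+/2$ is bounded, so $D_Q(s)=\frac s2\mathbb E_0Y_++O(1)$. By (A1), $Z_Q$ is bounded below in probability. Hence $\mathbb E_0Y_+\to\infty$, while $\mathbb E_0Y_+=O_P(Q)$.

In each case, the index and the exponential rate follow. □

## Appendix D. Proof of Result 1

We condition on the weights throughout. Put $\mathbf W=\sum_rw_r\mathbf u_r\mathbf u_r^T$ and

$$T(v)=\operatorname{Tr}\ell(v\mathbf W),\qquad T^\circ(v)=N(1-g(v)),\qquad F(v)=N\int\ell(v\lambda)^2\nu_w(d\lambda).$$

We will prove that, for all $v>0$,

$$\mathbb E|T(v)-T^\circ(v)|\le12\,\kappa^{1/3}F(v).\tag{A3}$$

*Step 1: a formula for $F$.* Let $p_r=\ell(gvw_r)$, $S=\sum_rp_r^2$ and $A=\sum_rp_r(1-p_r)$. Equation (3) says that $T^\circ=S+A$. Differentiating it gives $v\,dT^\circ/dv=NgA/(Ng+A)$. Since $F=T^\circ-v\,dT^\circ/dv$ and $Ng+A=N-S$,

$$F=S+\frac{A^2}{N-S}\ \ge\ \max\Big(S,\frac{(T^\circ)^2}N\Big).\tag{A4}$$

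The last bound is Cauchy–Schwarz. By rescaling the weights, it suffices to prove (A3) at $v=1$.

*Step 2: quadratic forms.* Let $\mathbf u$ be a uniform unit vector in $\mathbb R^n$. For any matrix $\mathbf B$ with $n$ columns,

$$\mathbb E\|\mathbf B\mathbf u\|^4=\frac{\|\mathbf B\|_F^4+2\|\mathbf B^T\mathbf B\|_F^2}{n(n+2)}\le\frac{3\|\mathbf B\|_F^4}{n(n+2)}.$$

Contracting one mode at a time, we obtain

$$\mathbb E\langle\mathbf u_r,\mathbf x\rangle^4\le\frac\kappa N\|\mathbf x\|^4\qquad(\mathbf x\in\mathbb R^N).\tag{A5}$$

Let $\mathbf G=(\mathbf I+\mathbf W)^{-1}$. Define $\mathbf G_r$ and $\mathbf G_{rj}$ by omitting the indicated summands, and put $\alpha_r=\mathbf u_r^T\mathbf G_r\mathbf u_r\in(0,1]$. By the Sherman–Morrison formula, $\mathbf G_r-\mathbf G$ is positive semidefinite of rank one. Using $\mathbf G_r^2\preceq\mathbf G_r$, the same formula gives

$$\delta_r:=\operatorname{Tr}(\mathbf G_r-\mathbf G)\le\ell(w_r\alpha_r)\le\min(1,p_r/g),\qquad\sum_r\ell(w_r\alpha_r)=T\le N.\tag{A6}$$

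Thus $\sum_r\delta_r^2\le\min(N,S/g^2)$. The same bound holds for $\sum_{j\ne r}\delta_{rj}^2$, where $\delta_{rj}=\operatorname{Tr}(\mathbf G_{rj}-\mathbf G_r)$.

Put $\bar g=\mathbb E\operatorname{Tr}\mathbf G/N$ and $\bar g_r=\mathbb E\operatorname{Tr}\mathbf G_r/N$. Invariance under sign changes and permutations within each mode gives $\mathbb E\mathbf G_r=\bar g_r\mathbf I$. Hence $\mathbb E[\alpha_r\mid\mathbf u_r]=\bar g_r$ does not depend on $\mathbf u_r$. We can therefore bound the variance of $\alpha_r$ by varying only the *other* columns.

The Efron–Stein inequality [17, Theorem 3.1] states that a function $X$ of independent variables satisfies $\operatorname{Var}X\le\sum_j\mathbb E(X-X_j)^2$, whenever $X_j$ does not depend on the $j$-th variable. Apply it conditionally on $\mathbf u_r$, and then use (A5):

$$\operatorname{Var}\alpha_r\le\sum_{j\ne r}\mathbb E\big(\mathbf u_r^T(\mathbf G_{rj}-\mathbf G_r)\mathbf u_r\big)^2\le\frac\kappa N\sum_{j\ne r}\mathbb E\delta_{rj}^2\le\kappa\min\Big(1,\frac S{g^2N}\Big).\tag{A7}$$

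The same inequality gives $\operatorname{Var}T\le N$. From (A6), we also have

$$0\le\bar g_r-\bar g\le\frac{\min(1,p_r/g)}N,\qquad N(1-\bar g)=\sum_r\mathbb E\,\ell(w_r\alpha_r).\tag{A8}$$

*Step 3: the mean.* We claim that

$$|\bar g-g|\le\min\Big(\kappa^{1/3},\frac{\kappa S}{g^2N}\Big).\tag{A9}$$

Suppose first that $\bar g\le g$. Jensen's inequality gives $N(1-\bar g)\le\sum_r\ell(w_r\bar g_r)$. If $g-\bar g\ge1/N$, then every $\bar g_r\le g$, and (3) yields the contradiction $\bar g\ge g$. So $g-\bar g<1/N$.

Moreover, (A8) gives $\ell(w_r\bar g_r)\le p_r(1+p_r/(g^2N))$. Summing yields $N(g-\bar g)\le S/(g^2N)$. Since $1/N\le\kappa\le1$, (A9) holds in this case.

Suppose next that $\bar g>g$. We use the identity

$$\ell(w\alpha)=\ell(w\beta)+\frac{w(\alpha-\beta)}{(1+w\beta)^2}-\frac{w^2(\alpha-\beta)^2}{(1+w\alpha)(1+w\beta)^2}$$

with $\beta=\bar g_r$. Together with (A7), it gives, for $0<x\le\bar g$,

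$$\mathbb E\,\ell(w_r\alpha_r)\ge\ell(w_rx)-\frac\kappa{x^2}\ell(w_rx)^2.$$

Summing at $x=g$ yields $N(\bar g-g)\le\kappa S/g^2$.

If $\kappa\le\bar g^2$, summing at $x=\bar g$ yields $1-\bar g\ge(1-\kappa/\bar g^2)(1-g)$. Hence $\bar g-g\le\kappa/\bar g^2$, a bound that is trivial when $\kappa>\bar g^2$. Therefore $(\bar g-g)^3\le\kappa$, and (A9) is proved.

*Step 4: proof of (A3).* If $g\le1/2$, then $F\ge N/4$ by (A4), and

$$\mathbb E|T-T^\circ|\le\sqrt N+N\kappa^{1/3}\le8\kappa^{1/3}F.$$

If $g>1/2$, use $|\ell(w_r\alpha_r)-p_r|\le p_r|\alpha_r-g|/g$. By (A7)–(A9),

$$\mathbb E|T-T^\circ|\le\frac{T^\circ}{g^2}\sqrt{\frac{\kappa S}N}+\frac S{g^2N}+\frac{\kappa ST^\circ}{g^3N}\le(4\sqrt\kappa+8\kappa)F.$$

The last step uses (A4) and $T^\circ/N=1-g<g$. This proves (A3).

*Step 5: integration.* Since $\log(1+tx)=\int_0^t\ell(vx)\,dv/v$,

$$\tilde\mu_N(s)-\mu^\circ(s)=\frac s2\int_0^t(T-T^\circ)\frac{dv}v-\frac t2\int_t^1(T-T^\circ)\frac{dv}v.$$

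The expected supremum of the modulus is thus at most $6\kappa^{1/3}\int_0^1F(v)\,dv/v$.

The function $F(v)/v^2$ is nonincreasing. The function $2\min(v,1-v)-v$ has integral zero on $[0,1]$ and changes sign once, from positive to negative. With (5), this gives

$$\int_0^1F(v)\frac{dv}v\le2\int_0^1\min(v,1-v)\frac{F(v)}{v^2}\,dv=8\mu^\circ(1/2).$$

Result 1 follows. □

## Appendix E. Proof of Result 2

Concavity gives $\mu^\circ(s)\ge2\min(s,t)\mu^\circ(1/2)$. By Result 1, therefore, $\tilde\mu_N(s)\simeq\mu^\circ(s)$ for each $s\in(0,1)$. We will use

$$\mathbb E\sum_rw_r^z=e^{QE(z)+o(Q)},\qquad\mathbb E\sum_r\ell(w_r)=e^{Qk_1+o(Q)}.\tag{A10}$$

The first identity follows from independence. It implies the upper bound in the second.

For the lower bound, tilt as in Appendix C by the minimizer $z$ of $E$ on $[0,1]$. Then $Y/Q\to E'(z)$. This limit is zero if $0<z<1$, nonnegative if $z=0$, and nonpositive if $z=1$. In each case, with tilted probability tending to one,

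$$\ell(e^Y)e^{-zY}\ge\tfrac12e^{\min(Y,0)-zY}=e^{-o(Q)}.$$

This proves (A10).

*A decomposition for phases I–III.* Since $k_2\le k_1$, each of these phases has $k_1<\log n$. Thus $\varepsilon=N^{-1}\sum_r\ell(w_r)\to0$. For all $v\le1$, Equation (3) gives $g(v)\ge1-\varepsilon$ and $S\le\varepsilon N$.

Replacing $g$ by $1$ changes each summand of $S$ and $A$ by a factor $1+O(\varepsilon)$. Hence (A4) and (5) give $\mu^\circ(s)\simeq U(s)+V(s)$, where

$$U(s)=\sum_rf_s(w_r),\qquad V(s)=\frac1{2N}\int_0^1K(t,v)\Big(\sum_r\frac{w_r}{(1+vw_r)^2}\Big)^2dv.$$

By Lemma 3, $\mathbb EU(s)=RD_Q(s)=e^{Qk_2+o(Q)}$. For $0<z\le1$, the bound $w/(1+vw)^2\le v^{z-1}w^z$ gives $V(s)\le(\sum_rw_r^z)^2/(4zN)$. Markov's inequality now shows that, for every $\eta>0$, with probability tending to one,

$$U(s)\le e^{Q(k_2+\eta)},\qquad V(s)\le e^{Q(2k_1-\log n+\eta)}.\tag{A11}$$

*Phase I.* By (A11), $C_N\to0$. By (6), the largest eigenvalue of $\mathbf W$ then tends to zero. Since $f_s(x)\sim stx^2/4$ as $x\to0$, the index is $2$.

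*Phase II.* By (6), $f_s(x)^2\le x^z/z^2$ for $0<z\le2$. Hence $\operatorname{Var}U(s)\le e^{Qk_2+o(Q)}$. Since $k_2>0$, Chebyshev's inequality gives $U(s)\simeq RD_Q(s)$. By (A11), $V(s)$ is negligible. Lemma 3 supplies the index.

*Phase III.* If $\theta(a)\le1$, then $k_1=k_2$, which contradicts the phase conditions. So $z=\theta(a)\in(1,2]$, and $E(z)<E(1)=k_1=b-a$. It follows that $\mathbb E\sum_rw_r^z=o(R\rho)$. Also $R\rho\to\infty$, because $k_1>0$.

For $0<v\le1$,

$$\ell(w)-w^z\le\frac w{(1+vw)^2}\le w\le\ell(w)+w^z.$$

The sum $\sum_r\ell(w_r)$ thus has mean $(1+o(1))R\rho$, and its variance is at most its mean. Consequently $\sum_rw_r/(1+vw_r)^2\simeq R\rho$, uniformly in $v$. This gives $V(s)\simeq stR^2\rho^2/(4N)$. By (A11), $U(s)$ is negligible.

*Phase IV.* Put $\Psi(t)=\int_0^tT^\circ(v)\,dv/v$, so that $2\mu^\circ(s)=\Psi(t)-t\Psi(1)$. It suffices to prove that $\Psi(t)\simeq dNQ$ for fixed $t\in(0,1]$.

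Since $E>\log n$ on $[0,1]$, the minimum defining $d$ is positive and is attained at some $z>0$. Fix $0<\eta<d$, and let $v_-=e^{-Q(d+\eta)}$ and $v_+=e^{-Q(d-\eta)}$.

We have $T^\circ(v)\le\min(N,v^z\sum_rw_r^z)$. By (A10), the part of $\Psi(t)$ below $v_-$ has expectation $o(N)$. The remaining part is at most $NQ(d+\eta)$.

For the lower bound, note that $E(y)-y(d-\eta)>\log n$ for all $y\in[0,1]$. Apply (A10) with $a+d-\eta$ in place of $a$. It shows that $\sum_r\ell(v_+w_r)$ has mean exponentially larger than $N$. Its variance is at most its mean.

Equation (3) gives $g(v_+)\sum_r\ell(v_+w_r)\le N$, so $g(v_+)\to0$. Since $T^\circ$ is increasing, $\Psi(t)\ge(1-o_P(1))NQ(d-\eta)$. Now let $\eta\to0$.

The statements about $s^\star$ and $P_e$ follow from (7) and Lemma 1. □

## Appendix F. Proof of Result 6

(i) Each $\log\lambda_q$ has a log-concave density, by Remark 2. Convolution preserves log-concavity, so Lemma 2 applies to $\lambda_1\cdots\lambda_Q$.

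(ii) The functions $a\mapsto s_Q^\star(e^{-aQ})$ are monotone, with values in $[1/2,1]$. By Lemma 3, they converge pointwise to $s_{\theta(a)}$. This limit is continuous and attains both $1/2$ and $1$. The convergence is therefore uniform.

(iii) Use the notation of Appendix C with tilt $0$, so that $Y=\omega(x+\xi_Q)$. Put $P=\mathbb P(x+\xi>0)$ and $B=\omega\,\mathbb E(x+\xi)_+/P$. Since $x$ is bounded below, $P$ is bounded away from zero and $B$ has order $\omega(1+x_+)$. We have

$$2\,\partial_tD_Q(1-t)=\frac{\mathbb E\,\ell(te^Y)}t-\mathbb E\log(1+e^Y).$$

The variables $\xi_Q$ have variance one and converge in law to $\xi$. Hence $\mathbb E(x+\xi_Q)_+-\mathbb E(x+\xi)_+\to0$ uniformly in $x$, and

$$\mathbb E\log(1+e^Y)=\mathbb EY_++O(1)=B(P+o(1)).$$

Take $t=u/B$, with $u>0$ fixed. Then $|\log t|=o(\omega(1+x_+))$. Along any subsequence on which $x$ converges or tends to $+\infty$, the central limit theorem gives $\mathbb E\,\ell(te^Y)=P+o(1)$. This therefore holds along the whole sequence, and

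$$2\,\partial_tD_Q(1-t)\big|_{t=u/B}=B\big[P(1/u-1)+o(1)\big].$$

This is eventually positive for $u<1$ and negative for $u>1$. By concavity, $B(1-s_Q^\star)\to1$, which is (12). □
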